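# Uniqueness of critical points of Tikhonov functionals under the tangential cone condition: sharp source exponents for small parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramlau and Teschke showed that their replacement functional iteration finds the global minimizer of a nonlinear Tikhonov functional if the operator is twice differentiable with Lipschitz derivative, satisfies a tangential cone condition, and the solution obeys a source condition of order 1/2 with a small source element. We keep the Lipschitz and cone conditions and consider sufficiently small regularization parameters, suitably coupled to the noise level. In this regime the source element may be arbitrarily large, and the required order is determined by the regularity of the operator near the solution. For a $C^m$ operator, $m\ge2$, the Hölder exponent $1/(2m-2)$ suffices. For an analytic operator, a logarithmic source condition of order 1 suffices. If the cone condition holds on the whole space, the functional then has exactly one critical point, and the iteration converges geometrically to it from every starting value. A version on balls is also proved. Counterexamples show that none of these exponents can be lowered.

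## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between real Hilbert spaces. We wish to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from data with $\|y^\delta-y\|\le\delta$. Tikhonov regularization uses a global minimizer of

$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2 . \tag{1.2}$$

This functional need not be convex, and descent methods in general deliver only critical points. It is therefore important to know when there is just one of them.

Ramlau and Teschke [14] minimize (1.2) by means of convex replacement functionals. Their main result [14, Theorem 14] concerns twice differentiable operators (the proof uses continuity of $F''$) whose derivative has Lipschitz constant $L$ and which satisfy

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\|F(z)-F(x)\| . \tag{1.3}$$

This is the tangential cone condition of [6] with constant 1. They prove that $J_\alpha$ has only one critical point if

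$$x^\dagger-\bar x=F'(x^\dagger)^*\omega,\qquad L\|\omega\|<1/3,\qquad \delta\le\alpha\|\omega\| . \tag{1.4}$$

As they point out, this excludes Hölder source conditions of order $\nu<1/2$, and Hölder conditions are in any case unsuitable for exponentially ill-posed problems.

Small source elements are also used in the global convergence theory of TIGRA [13] and of its sparse version [16], and in the recent uniqueness theorem of M. M. Kokurin [10, Theorem 3.1] for general smooth objectives. M. Yu. Kokurin [11] locates regions of strong convexity of $J_\alpha$ under source conditions. These works do not use (1.3). A second line of work imposes additional structure, such as the finite curvature condition $\|F''(x)(h,h)\|\le K\|F'(x)h\|^2$ of Chavent and Kunisch [2], the factorization conditions on $F'$ in [15], or the second order conditions of Ito and Jin [8]. Convergence rates for *global* minimizers under low order source conditions are classical [7, 9], but they do not say whether a descent method finds such a minimizer. We know of no earlier theorem that excludes further critical points for $\nu<1/2$, or for large source elements, with (1.3) as the only structural assumption.

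We prove such a theorem. Assume that $F'$ is Lipschitz continuous and that (1.3) holds on $X$, and put $A=F'(x^\dagger)$. Then $J_\alpha$ has exactly one critical point for all sufficiently small $\alpha$ in each of the following situations.

| $F$ near $x^\dagger$ | source condition for $x^\dagger-\bar x$, of any size | $\delta/\sqrt\alpha$ |
|---|---|---|
| $C^m$, $m\ge2$ | range of $(A^*A)^\nu$, $\nu\ge\frac1{2m-2}$ | $O(\alpha^{1/(2m-2)})$ |
| $C^\infty$ | range of $(A^*A)^\nu$, any $\nu>0$ | $O(\alpha^\nu)$ |
| analytic | logarithmic, of order $p\ge1$ | $o(1/\lvert\log\alpha\rvert)$ |

Already for $m=2$, this removes the restriction $L\|\omega\|<1/3$ from (1.4) for small $\alpha$. The general statement, Theorem 10, also covers fractional and Gevrey regularity, and cone conditions that hold only on a ball. The source exponents are optimal, even if the constant in (1.3) is arbitrarily small. In contrast to [14, Theorem 14], our result requires $\alpha$ to be small. For large source elements this cannot be avoided.

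The idea is as follows. Along a line, (1.3) allows the symmetric difference quotient of $F$ to grow at most linearly. But this quotient is an even function, so for smooth $F$ it leaves its initial value only quadratically. The gap between the two exponents lets us bound the variation of $F'(x)h$ in terms of $\|F'(x)h\|$ itself, up to a Taylor remainder. The resulting inequality is in the spirit of the classical Landau–Kolmogorov inequalities, and it controls the indefinite term in the monotonicity estimate for the gradient of $J_\alpha$.

Section 2 collects the assumptions. Section 3 contains the inequality just described, and Section 4 applies it to the gradient of $J_\alpha$. The main theorem and the resulting convergence rates are proved in Section 5. In Section 6 we construct the examples that show sharpness.

## 2 The scope of the problem

We write $A=F'(x^\dagger)$ and $v=x^\dagger-\bar x$. The open ball of radius $\rho$ around $x^\dagger$ is $B_\rho$, with $B_\infty=X$. In Sections 2–5, $F$ is Fréchet differentiable on $X$ with

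$$\|F'(x)-F'(z)\|\le L\|x-z\|, \tag{2.1}$$

and there is an $R\in(2\|v\|,\infty]$ such that

$$\text{(1.3) holds for all } x,z\in B_{2R}. \tag{2.2}$$

No weak continuity of $F$ is assumed. Squaring (1.3) gives, for $x,z\in B_{2R}$,

$$\langle F(x)-F(z),F'(x)(x-z)\rangle\ge\tfrac12\|F'(x)(x-z)\|^2,\qquad \|F'(x)(x-z)\|\le2\|F(x)-F(z)\| . \tag{2.3}$$

Higher regularity will be needed only near $x^\dagger$. Let $s=m+\gamma$ with an integer $m\ge2$ and $0\le\gamma<1$. We say that $F$ is of class $\mathcal C^s$ if it is $m$ times Fréchet differentiable near $x^\dagger$ and

$$H(d):=\sup_{x\ne z\in B_d}\frac{\|F^{(m)}(x)-F^{(m)}(z)\|}{\|x-z\|^\gamma}\longrightarrow0\qquad(d\to0).$$

For integer $s$ this just means that $F^{(s)}$ is continuous at $x^\dagger$. For $\beta\ge1$, we say that $F$ is of Gevrey class $\mathcal G^\beta$ if, for some $M>0$,

$$\|F^{(j+1)}(x)\|\le M^{j+1}(j!)^\beta\qquad(j=0,1,2,\dots)$$

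on a fixed neighborhood of $x^\dagger$. The case $\beta=1$ is analyticity.

Put $\varphi_p(\lambda)=(\log(3+1/\lambda))^{-p}$ and $\varphi_p(0)=0$. We work under one of two hypotheses:

- **(H)** $F$ is of class $\mathcal C^s$, and $v\in\mathcal R((A^*A)^\nu)$ with $\nu\ge\nu_s:=\dfrac1{2(s-1)}$.
- **(G)** $F$ is of class $\mathcal G^\beta$, and $v\in\mathcal R(\varphi_p(A^*A))$ with $p\ge\beta$.

A function $\psi:(0,\infty)\to[0,\infty)$ is called *admissible* if, as $\alpha\to0$,

$$\psi(\alpha)=O(\alpha^{\nu_s})\ \text{ in case (H)},\qquad \psi(\alpha)=o(|\log\alpha|^{-\beta})\ \text{ in case (G)}. \tag{2.4}$$

The iteration of [14] is

$$x_{k+1}=\arg\min_x\tilde J_\alpha(x,x_k),\qquad \tilde J_\alpha(x,a)=J_\alpha(x)+C\|x-a\|^2-\|F(x)-F(a)\|^2 . \tag{2.5}$$

We allow any $C>0$ with

$$C\ge2L\sqrt{J_\alpha(x_0)},\qquad C\ge2\sup\{\|F'(x)\|^2:\ \alpha\|x-\bar x\|^2\le J_\alpha(x_0)\}, \tag{2.6}$$

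which includes the choice made there. Finally, we abbreviate

$$r(x)=y^\delta-F(x),\qquad G(x)=\tfrac12\nabla J_\alpha(x)=\alpha(x-\bar x)-F'(x)^*r(x).$$

## 3 On the variation of the derivative along lines

We use Bernstein's inequality [3, Chapter 4]: a trigonometric polynomial $\Theta$ of degree at most $n$ satisfies $\|\Theta'\|_\infty\le n\|\Theta\|_\infty$. Testing with unit vectors shows that it remains true for coefficients in $Y$.

**Lemma 1** *Let $N\ge1$, and let $P$ be a $Y$-valued polynomial of degree at most $N$ with $\|P(t)\|\le K\max\{1,N|t|\}$ on $[-1,1]$. Then $\|P'(0)\|\le2NK$. If $P$ is even, then also*

$$\|P(t)\|\le2\|P(0)\|+8KN^2t^2\qquad\text{for }|t|\le1/(2N).$$

*Proof.* The function

$$w(\phi)=\frac{\sin N\phi}{N\sin\phi}=\frac1N\sum_{j=0}^{N-1}\cos\big((N-1-2j)\phi\big)$$

is even and satisfies $w(0)=1$, $|w(\phi)|\le\min\{1,1/(N|\sin\phi|)\}$ and $w(\phi)\ge1-N^2\phi^2/2$. Hence $\Theta(\phi)=w(\phi)P(\sin\phi)$ is a trigonometric polynomial of degree at most $2N$ that is bounded by $K$. Since $\Theta'(0)=P'(0)$, the first claim follows.

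If $P$ is even, then $\Theta'(0)=0$, and $\|\Theta''\|_\infty\le4N^2K$ gives $\|\Theta(\phi)\|\le\|P(0)\|+2N^2K\phi^2$. For $|t|\le1/(2N)$ and $\phi=\arcsin t$ we have $\phi^2\le2t^2$ and $w(\phi)\ge1/2$. This proves the second claim. □

**Lemma 2** *Let $\ell\ge1$ and let $u:[-\ell,\ell]\to Y$ be continuous with*

$$\|u(t)\|\le2\|\bar u(t)\|,\qquad \bar u(t):=\frac1{2t}\int_{-t}^tu(\tau)\,d\tau\qquad(0<|t|\le\ell). \tag{3.1}$$

*Let $U$ be a polynomial of degree at most $N$, $N\ge1$, with $U(0)=u(0)$ and $\|u-U\|\le E$ on $[-1,1]$. Then, with $\sigma=\|u(0)\|$,*

$$\|u(t)\|\le128(\sigma+E)\max\{1,N|t|\}\quad(|t|\le\ell),\qquad \|U'(0)\|\le256N(\sigma+E). \tag{3.2}$$

*Proof.* With $\bar u(0)=u(0)$, the function $\bar u$ is even and continuous. The Lipschitz function $\Phi(t)=\|\int_{-t}^tu\|=2t\|\bar u(t)\|$ satisfies, for almost every $t>0$,

$$\Phi'(t)\le\|u(t)\|+\|u(-t)\|\le2\Phi(t)/t .$$

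Thus $\Phi(t)/t^2$, and with it $\|\bar u(t)\|/t$, is nonincreasing on $(0,\ell]$. Let $Q$ be the maximum of $\|\bar u(t)\|$ for $|t|\le1/(16N)$. Then

$$\|\bar u(t)\|\le16Q\max\{1,N|t|\}\qquad(|t|\le\ell). \tag{3.3}$$

The polynomial $P(t)=\frac1{2t}\int_{-t}^tU$ is even and has degree at most $N$. Moreover $P(0)=u(0)$, and $\|P-\bar u\|\le E$ on $[-1,1]$. By (3.3), Lemma 1 applies with $K=16Q+E$ and yields

$$Q\le E+2\sigma+\frac{16Q+E}{32}.$$

Consequently $Q\le4\sigma+3E$. Now (3.1) and (3.3) give $\|u(t)\|\le(128\sigma+96E)\max\{1,N|t|\}$, which implies the first claim. It also gives $\|U(t)\|\le128(\sigma+E)\max\{1,N|t|\}$ on $[-1,1]$, so the second claim follows from Lemma 1. □

For $d,E>0$, let $\kappa(d,E)$ be the smallest $\kappa\ge0$ such that

$$\|(F'(x)-F'(z))h\|\le\kappa\|h\|\big(\|F'(x)h\|+E\|h\|\big)\qquad\text{for all }x,z\in B_d,\ h=x-z. \tag{3.4}$$

Lipschitz continuity gives $\kappa(d,E)\le L/E$. This trivial bound would lead to a smallness condition like (1.4). The cone condition improves it.

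**Proposition 3** *Let $N\ge1$ and $0<\rho\le d\le R/2$, $d<\infty$. Suppose that, for every $x\in B_d$ and every unit vector $e$, the function $u(t)=F'(x+te)e$ is $N$ times differentiable at $0$ and differs from its Taylor polynomial of degree $N$ by at most $E$ on $[-\rho,\rho]$. Then*

$$\kappa(d,E)\le c_0N/\rho,\qquad c_0=2^{16}.$$

*Proof.* For $|t|\le2d$ the points $x\pm te$ lie in $B_{2R}$, and the second inequality in (2.3), applied to this pair, is (3.1). We apply Lemma 2 to $t\mapsto u(\rho t)$ and its Taylor polynomial, with $\ell=2d/\rho$. With $\sigma=\|u(0)\|$ and $\Lambda=256N/\rho$ we obtain

$$\|u'(0)\|\le\Lambda(\sigma+E),\qquad \|u(t)\|\le128(\sigma+E)\max\{1,N|t|/\rho\}\quad(|t|\le2d). \tag{3.5}$$

Now let $z=x+te\in B_d$, so that $0\le t<2d$. The first estimate in (3.5) can be used with any point of the segment $[x,z]$ as base point. Hence $\|u'\|\le\Lambda(\|u\|+E)$ on $[0,t]$. If $\Lambda t\le1$, Gronwall's inequality gives

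$$\|u(t)-u(0)\|\le(\exp(\Lambda t)-1)(\sigma+E)\le2\Lambda t(\sigma+E).$$

If $\Lambda t\ge1$, the second estimate in (3.5) gives $\|u(t)-u(0)\|\le129\Lambda t(\sigma+E)$. Multiplying by $t$, we obtain (3.4) with $\kappa=129\Lambda\le c_0N/\rho$. □

**Corollary 4** *Assume (H) or (G), and let $\psi$ be admissible. Then there is a finite $d\in(0,R/2]$ such that*

$$\psi(\alpha)\,\kappa(d,\sqrt\alpha)\le1/4\qquad\text{for all sufficiently small }\alpha .$$

*Proof.* In case (H), choose $K>0$ with $\psi(\alpha)\le K\alpha^{\nu_s}$ for small $\alpha$. Put $\zeta=1/(4c_0mK)$ and fix $d$ so small that $H(2d)\le\zeta^{s-1}$. Take $N=m-1$ and $\rho=\alpha^{\nu_s}/\zeta$, which is at most $d$ for small $\alpha$. We have $\|u^{(N)}(t)-u^{(N)}(0)\|\le H(2d)\rho^\gamma$ for $|t|\le\rho$, so the Taylor remainder is at most $H(2d)\rho^{s-1}\le\sqrt\alpha$. Proposition 3 gives $\kappa(d,\sqrt\alpha)\le c_0m\zeta\alpha^{-\nu_s}$, as required.

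In case (G), fix $d$ such that the Gevrey bounds hold on $B_{2d}$. For $\alpha<1$ take

$$N=\lceil|\log\alpha|\rceil,\qquad \rho=\min\{d,1/(3M)\}\,(N+1)^{1-\beta}.$$

The Taylor remainder is at most

$$M^{N+2}((N+1)!)^{\beta-1}\rho^{N+1}\le M3^{-N-1}\le M\alpha ,$$

which is below $\sqrt\alpha$ for small $\alpha$. Thus $\kappa(d,\sqrt\alpha)=O(|\log\alpha|^\beta)$, and (2.4) completes the proof. □

Away from $x^\dagger$ only (2.1) and (2.2) are available. There a weaker comparison will be enough.

**Lemma 5** *Let $x\ne z$ belong to $B_R$, and let $e=(z-x)/\|z-x\|$. Then for every integer $n\ge0$*

$$\|F'(z)e\|\le2^n\|F'(x)e\|+(5/6)^nL\|z-x\| .$$

*Proof.* Put $t=\|z-x\|$, $I=[-t/2,t]$ and $u(\tau)=F'(x+\tau e)e$. For $\tau\in I$ we have $x+\tau e\in B_{2R}$ and $-\tau/2\in I$. By (2.3), $\|u(\tau)\|$ is at most twice the mean value of $\|u\|$ between $-\tau/2$ and $\tau$. The mean value of $|\cdot|$ over that interval is $5|\tau|/12$. Hence a bound $\|u(\tau)\|\le a_0+a_1|\tau|$ on $I$, with $a_0,a_1\ge0$, implies the bound $\|u(\tau)\|\le2a_0+\frac56a_1|\tau|$ on $I$. By (2.1) we may start with $a_0=\|u(0)\|$ and $a_1=L$. We iterate $n$ times and set $\tau=t$. □

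## 4 On the gradient of the Tikhonov functional

In this section we assume (H) or (G). The source condition enters through the function

$$b(a)=\sqrt a\,\|(A^*A+a)^{-1/2}v\|,\qquad a>0 .$$

By the spectral theorem, $b$ is nondecreasing and $b(a)/\sqrt a$ is nonincreasing. The Cauchy–Schwarz inequality gives

$$|\langle v,h\rangle|\le b(a)\big(\|h\|+\|Ah\|/\sqrt a\big)\qquad(h\in X). \tag{4.1}$$

As $a\to0$ we have

$$b(a)=O(a^{\min\{\nu,1/2\}})\ \text{ in case (H)},\qquad b(a)=o(|\log a|^{-p})\ \text{ in case (G)}. \tag{4.2}$$

The first relation follows from $a\lambda^{2\nu}/(\lambda+a)\le a^{2\nu}$ for $\nu\le1/2$. For the second, consider

$$\frac a{\lambda+a}\,\frac{\varphi_p(\lambda)^2}{\varphi_p(a)^2}.$$

This is at most $1$ for $\lambda\le a$, and at most $(a/\lambda)(1+\log(\lambda/a))^{2p}$ for $\lambda\ge a$. It is thus uniformly bounded, and it tends to $0$ for each fixed $\lambda\ge0$. Dominated convergence proves the claim. In particular, $b$ is admissible.

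We set

$$S=\{z\in X:J_\alpha(z)\le J_\alpha(x^\dagger)\},\qquad \varepsilon=\delta/\sqrt\alpha+5b(\alpha).$$

The next lemma is the usual comparison argument of convergence rate theory, cf. [5, 7].

**Lemma 6** *If $\varepsilon<R-2\|v\|$, then every $z\in S$ satisfies $\|z-x^\dagger\|\le\varepsilon$ and $\|r(z)\|\le\sqrt\alpha\,\varepsilon$.*

*Proof.* We have $\|z-\bar x\|\le\|v\|+\delta/\sqrt\alpha$, so $z\in B_R$. Put $g=z-x^\dagger$. The definition of $S$ and (2.3) give

$$\|r(z)\|^2+\alpha\|g\|^2\le\delta^2+2\alpha|\langle v,g\rangle|,\qquad \|Ag\|\le2(\|r(z)\|+\delta). \tag{4.3}$$

We insert (4.1) with $a=\alpha$ and complete the squares. With $b=b(\alpha)$ this yields

$$\Big(\frac{\|r(z)\|}{\sqrt\alpha}-2b\Big)^2+(\|g\|-b)^2\le\frac{\delta^2}\alpha+\frac{4b\delta}{\sqrt\alpha}+5b^2\le\Big(\frac\delta{\sqrt\alpha}+3b\Big)^2 .$$

Both claims follow. □

We estimate the gradient separately near $x^\dagger$ and away from it.

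**Lemma 7** *Let $d\le R$, $x,z\in B_d$ and $h=x-z$. If $\|r(z)\|\,\kappa(d,\sqrt\alpha)\le\sqrt\alpha/4$, then*

$$\langle G(x)-G(z),h\rangle\ge\frac\alpha2\|h\|^2+\frac14\|F'(x)h\|^2 .$$

*Proof.* By the definition of $G$,

$$\langle G(x)-G(z),h\rangle=\alpha\|h\|^2+\langle F(x)-F(z),F'(x)h\rangle-\langle r(z),(F'(x)-F'(z))h\rangle .$$

By (2.3), the second term is at least $\frac12\|F'(x)h\|^2$. By (3.4), the modulus of the third is at most

$$\tfrac14\sqrt\alpha\|h\|\big(\|F'(x)h\|+\sqrt\alpha\|h\|\big)\le\tfrac38\alpha\|h\|^2+\tfrac18\|F'(x)h\|^2 .\qquad\square$$

**Lemma 8** *For every finite $d>0$ there is an $\varepsilon_d\in(0,R-2\|v\|)$ with the following property. If $\max\{\sqrt\alpha,\varepsilon\}\le\varepsilon_d$, then $S\subset B_d$ and*

$$\langle G(x),x-z\rangle\ge\frac\alpha2\|x-z\|^2\qquad\text{for all }z\in S,\ x\in B_R\setminus B_d .$$

*Proof.* Choose $a>0$ with $b(a)\le d/16$, and then $n$ with $4(5/6)^nL\|v\|\le\sqrt a/2$. Finally choose $\varepsilon_d>0$ with

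$$\varepsilon_d<\min\{d/9,\,R-2\|v\|\},\qquad \big(L+2^n\sqrt{8\|v\|/d}\,\big)\varepsilon_d\le\sqrt a/2 .$$

Lemma 6 gives $S\subset B_d$. Let $t=\|x-z\|$, $e=(x-z)/t$ and $\sigma=\|F'(x)e\|$. Then $t\ge d/2$ and $t\ge8\varepsilon$. From (2.3) and Lemma 6 we get

$$\begin{aligned}\langle G(x),e\rangle&=\alpha t+\alpha\langle z-\bar x,e\rangle+\langle F(x)-F(z),F'(x)e\rangle-\langle r(z),F'(x)e\rangle\\
&\ge\alpha t+\tfrac12t\sigma^2-\alpha\varepsilon-\sqrt\alpha\,\varepsilon\sigma-\alpha|\langle v,e\rangle|\\
&\ge\tfrac34\alpha t+\tfrac14t\sigma^2-\alpha|\langle v,e\rangle| .\end{aligned}$$

Suppose that the assertion fails. Then $\alpha|\langle v,e\rangle|>\frac t4(\alpha+\sigma^2)$, and therefore

$$|\langle v,e\rangle|>d/8,\qquad t<4\|v\|,\qquad \sigma^2<8\alpha\|v\|/d . \tag{4.4}$$

By (2.1) and Lemma 5,

$$\|Ae\|\le L\varepsilon+2^n\sigma+(5/6)^nLt\le\sqrt a .$$

Now (4.1) gives $|\langle v,e\rangle|\le2b(a)\le d/8$, contrary to (4.4). □

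## 5 Convergence properties of the iteration

We first record a descent estimate. That the iteration is well defined and decreases $J_\alpha$ is due to [14, Sections 3 and 4]. We include the argument in order to quantify the decrease.

**Lemma 9** *Under (2.1) and (2.6), each $\tilde J_\alpha(\cdot,x_k)$ is strongly convex, and*

$$J_\alpha(x_{k+1})\le J_\alpha(x_k)-\frac2{3(C+\alpha)}\|G(x_k)\|^2 .$$

*Proof.* Assume inductively that $a=x_k$ satisfies $J_\alpha(a)\le J_\alpha(x_0)$. Then $L\|r(a)\|\le C/2$ and $\|F'(a)\|^2\le C/2$. With $h=x-a$,

$$\tilde J_\alpha(x,a)=\|r(a)\|^2-2\langle r(a),F(x)-F(a)\rangle+\alpha\|x-\bar x\|^2+C\|h\|^2 .$$

The gradient of the second term has Lipschitz constant at most $C$, which proves strong convexity. The estimate $\|F(x)-F(a)-F'(a)h\|\le\frac L2\|h\|^2$ gives

$$\alpha\|x-\bar x\|^2+\big(\|r(a)\|-\sqrt{C/2}\,\|h\|\big)^2\le\tilde J_\alpha(x,a)\le J_\alpha(a)+2\langle G(a),h\rangle+\tfrac32(C+\alpha)\|h\|^2 .$$

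Minimizing the right-hand side, we find

$$\tilde J_\alpha(x_{k+1},a)\le J_\alpha(a)-\frac2{3(C+\alpha)}\|G(a)\|^2 .$$

The lower bound then shows that $\alpha\|x_{k+1}-\bar x\|^2\le J_\alpha(x_0)$. Hence $\|F'\|^2\le C/2$ on the segment $[a,x_{k+1}]$, and so $J_\alpha(x_{k+1})\le\tilde J_\alpha(x_{k+1},a)$. □

We come to the main result.

**Theorem 10** *Assume (2.1), (2.2), and either (H) or (G). Let $\psi$ be admissible. Then there is an $\alpha_*>0$ such that the following holds whenever*

$$0<\alpha\le\alpha_*,\qquad \|y^\delta-y\|\le\delta\le\sqrt\alpha\,\psi(\alpha).$$

*(i) $J_\alpha$ has exactly one critical point $x_\alpha^\delta$ in $B_R$. It is the unique global minimizer of $J_\alpha$ on $X$, and*

$$\langle\nabla J_\alpha(x),x-x_\alpha^\delta\rangle\ge\alpha\|x-x_\alpha^\delta\|^2\qquad(x\in B_R), \tag{5.1}$$

$$\|x_\alpha^\delta-x^\dagger\|\le\delta/\sqrt\alpha+5b(\alpha),\qquad \|r(x_\alpha^\delta)\|\le\delta+5\sqrt\alpha\,b(\alpha). \tag{5.2}$$

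*(ii) Suppose that $\{x:J_\alpha(x)\le J_\alpha(x_0)\}\subset B_R$, which is no restriction if $R=\infty$. Then the iterates (2.5), (2.6) satisfy*

$$\|x_k-x_\alpha^\delta\|^2\le\frac{6J_\alpha(x_0)}{\alpha\theta}\Big(1-\frac{\theta^2}6\Big)^k,\qquad \theta=\frac\alpha{C+\alpha}.$$

*The number $\alpha_*$ depends on $F$, $x^\dagger$, $\bar x$, $R$ and $\psi$, but not on $y^\delta$ or $x_0$.*

*Proof.* The function $\psi_1=\psi+5b$ is admissible, and $\varepsilon\le\psi_1(\alpha)$. Take $d$ from Corollary 4 for $\psi_1$, and $\varepsilon_d$ from Lemma 8. Choose $\alpha_*$ such that

$$\psi_1(\alpha)\kappa(d,\sqrt\alpha)\le1/4,\qquad \max\{\sqrt\alpha,\psi_1(\alpha)\}\le\varepsilon_d\qquad(0<\alpha\le\alpha_*).$$

Then $S\subset B_d$, and by Lemma 6 every $z\in S$ satisfies the hypothesis of Lemma 7.

By Ekeland's principle [4], if a differentiable functional $J$ on $X$ is bounded below and $J(z)\le\inf J+j^{-2}$, then there is a $z'$ with $J(z')\le J(z)$ and $\|\nabla J(z')\|\le1/j$. Hence $J_\alpha$ has a minimizing sequence $z_j\in S$ with $G(z_j)\to0$. Lemma 7 gives

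$$\|z_i-z_j\|\le\frac2\alpha\|G(z_i)-G(z_j)\| .$$

So $z_j$ converges to a global minimizer $x_\alpha^\delta\in S$. (A Cauchy sequence argument also replaces weak lower semicontinuity in [10].)

We now take $z=x_\alpha^\delta$, so that $G(z)=0$. Lemma 7 gives (5.1) on $B_d$, and Lemma 8 gives it on $B_R\setminus B_d$. Thus $B_R$ contains no other critical point. Every global minimizer is a critical point in $S\subset B_R$, and so it equals $x_\alpha^\delta$. The estimates (5.2) follow from Lemma 6.

For (ii), put $h_k=x_k-x_\alpha^\delta$ and $\Delta_k=J_\alpha(x_k)-J_\alpha(x_\alpha^\delta)$. By Lemma 9, $x_k$ lies in $B_R$, and both $x_k$ and $x_\alpha^\delta$ lie in the ball occurring in (2.6). Since $G(x_\alpha^\delta)=0$ and $L\|r(x_\alpha^\delta)\|\le C/2$,

$$\begin{aligned}\Delta_k&=\|F(x_k)-F(x_\alpha^\delta)\|^2+\alpha\|h_k\|^2-2\langle r(x_\alpha^\delta),F(x_k)-F(x_\alpha^\delta)-F'(x_\alpha^\delta)h_k\rangle\\&\le(C+\alpha)\|h_k\|^2 .\end{aligned}$$

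From (5.1) we have $\|G(x_k)\|\ge\frac\alpha2\|h_k\|$. Lemma 9 therefore gives

$$\Delta_k-\Delta_{k+1}\ge\frac{\alpha\theta}6\|h_k\|^2\ge\frac{\theta^2}6\Delta_k .$$

Consequently $\Delta_k\le(1-\theta^2/6)^kJ_\alpha(x_0)$ and $\|h_k\|^2\le6\Delta_k/(\alpha\theta)$. □

The table in the introduction is the case $R=\infty$. For its second row, choose an integer $s\ge2$ with $\nu_s\le\nu$.

It remains to check that the customary parameter choices lead into the range of Theorem 10. We consider three rules.

- **(I)** In case (H) with $\nu\le1$, take $\alpha\asymp\delta^{2/(2\nu+1)}$.
- **(II)** In case (G), take $\alpha\asymp\delta$.
- **(III)** (Sequential discrepancy principle, cf. [1, 13].) Fix $\alpha_0>0$, $q\in(0,1)$ and $\tau>1$. For $\alpha_n=\alpha_0q^n$, $n=0,1,\dots$, let $\xi_n\in B_R$ be *any* critical point of $J_{\alpha_n}$. Stop at the first $n$ with $\|r(\xi_n)\|\le\tau\delta$, and take $\alpha=\alpha_n$.

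The proof below shows that the $\xi_n$ exist from an index $n_1$, independent of $\delta$, up to the stopping index. For the finitely many earlier indices we assume their existence. There are no such indices if $\alpha_0$ is small enough.

**Theorem 11** *Assume (2.1), (2.2), and either (H) or (G). For rule (III), assume also $x^\dagger\ne\bar x$. Then, for all sufficiently small $\delta>0$, each rule selects a parameter for which the conclusions of Theorem 10 hold. Moreover,*

$$\|x_\alpha^\delta-x^\dagger\|=\begin{cases}O(\delta^{2\nu/(2\nu+1)})&\text{for (I), and for (III) in case (H) with }\nu\le1/2,\\ o(|\log\delta|^{-p})&\text{for (II), and for (III) in case (G).}\end{cases}$$

*Proof.* Under (I) we have $\delta/\sqrt\alpha=O(\alpha^\nu)$, and under (II) we have $\delta/\sqrt\alpha=O(\sqrt\alpha)$. So Theorem 10 applies. The rates follow from (5.2) and (4.2), except under (I) with $\nu>1/2$.

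For $1/2<\nu\le1$ we use the comparison element of Neubauer [12],

$$z=x^\dagger+g,\qquad g=-\alpha(A^*A+\alpha)^{-1}v .$$

The spectral theorem gives $\|g\|=O(\alpha^\nu)$ and $\|Ag\|=O(\alpha)$. Write $r(z)=-Ag+\chi$. Then $\|\chi\|\le\delta+\frac L2\|g\|^2=O(\alpha^{\nu+1/2})$, and hence $\|r(z)\|=O(\alpha)$. Because $\alpha(z-\bar x)=-A^*Ag$,

$$G(z)=(F'(z)-A)^*Ag-F'(z)^*\chi .$$

Let $x=x_\alpha^\delta$, $h=x-z$ and $W^2=\|F'(x)h\|^2+\alpha\|h\|^2$. By (5.2) we have $\|h\|=O(\sqrt\alpha)$, so $\|F'(z)h\|\le\|F'(x)h\|+L\|h\|^2=O(W)$. Corollary 4, used for a multiple of $\sqrt\alpha$, shows that Lemma 7 applies to $x$ and $z$ for small $\alpha$. Therefore

$$\tfrac14W^2\le|\langle G(z),h\rangle|\le L\|g\|\|Ag\|\|h\|+\|\chi\|\|F'(z)h\|=O(\alpha^{\nu+1/2})\,W .$$

Thus $\|h\|=O(\alpha^\nu)$, which gives the rate.

For (III), put $K=5/(q(\tau-1))$ and apply Theorem 10 with $\psi=Kb$. Let $n_1$ be the first index with $\alpha_{n_1}\le\alpha_*$. If the rule stops at some $n\le n_1$, then $G(\xi_n)=0$ implies

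$$(\alpha_{n_1}-L\tau\delta)\|\xi_n-\bar x\|\le\|F'(\bar x)\|\tau\delta .$$

If this occurred for a sequence $\delta\to0$, we would obtain $F(\bar x)=y$, and then $Av=0$ by (2.3). But the source condition makes $v$ orthogonal to the kernel of $A$, and $v\ne0$. So for small $\delta$ the rule does not stop at any $n\le n_1$.

For small $\delta$, the inequality

$$\delta\le K\sqrt{\alpha_n}\,b(\alpha_n) \tag{5.3}$$

holds for $n=n_1$. Suppose it holds for some $n\ge n_1$ at which the rule does not stop. Then $\xi_n=x_{\alpha_n}^\delta$. By (5.2) and the monotonicity of $b(a)/\sqrt a$,

$$(\tau-1)\delta<5\sqrt{\alpha_n}\,b(\alpha_n)\le5q^{-1}\sqrt{\alpha_{n+1}}\,b(\alpha_{n+1}),$$

which is (5.3) for $n+1$. The right-hand side of (5.3) tends to zero. Hence the rule stops, and Theorem 10 applies to the selected $\alpha$.

At this parameter put $g=x_\alpha^\delta-x^\dagger$. From (4.3) and (4.1) we get, for every $a>0$,

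$$\|g\|^2\le\delta^2/\alpha+2b(a)\big(\|g\|+2(\tau+1)\delta/\sqrt a\big).$$

If $a\le\alpha$, then $\delta/\sqrt\alpha\le\delta/\sqrt a$. If $a\ge\alpha$, then $\delta/\sqrt\alpha\le Kb(a)$ by (5.3). It follows that

$$\|g\|\le c(q,\tau)\inf_{a>0}\big(b(a)+\delta/\sqrt a\big).$$

We conclude by (4.2), taking $a=\delta^{2/(2\nu+1)}$ or $a=\delta$. □

These are the usual orders of the linear theory. Theorem 11 shows that they are attained by the only critical point in $B_R$, and hence by the limit of the iteration in Theorem 10(ii).

## 6 Sharpness of the assumptions

Let $X=Y=\ell^2$ with unit vectors $e_n$, and let $\bar x=0$, $D=\operatorname{diag}(2^{-n})$ and $0<\mu\le1/3$. All operators on $\ell^2$ below satisfy

$$\|F'(x)h-Dh\|\le\mu\|Dh\|\qquad(x,h\in X). \tag{6.1}$$

Integration gives $\|F(z)-F(x)-D(z-x)\|\le\mu\|D(z-x)\|$. Hence

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\frac{2\mu}{1-\mu}\|F(z)-F(x)\|\qquad(x,z\in X). \tag{6.2}$$

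Thus (2.2) holds with $R=\infty$, and the cone constant can be made arbitrarily small. By dominated convergence, the operators below also map weakly convergent sequences to norm convergent ones, so global minimizers of $J_\alpha$ exist.

We begin with the scalar function $f(t)=t+\mu\sin t$.

**Lemma 12** *There is a $T_0=T_0(\mu)$ with the following property. For $T\ge T_0$ and $\lambda\in[1,4]$, let $j(t)=(f(t)-T)^2+\lambda t^2$. Then there is an odd multiple $t^*>0$ of $\pi$ such that $j'(t^*)>0$ and all global minimizers of $j$ are at least $t^*+1$. Moreover, $j$ has a local minimizer in $(0,t^*)$.*

*Proof.* Let $T\ge1$, $t_0=T/(1+\lambda)$ and

$$j_0(t)=(t-T)^2+\lambda t^2=j_0(t_0)+(1+\lambda)(t-t_0)^2 .$$

We have $|\sqrt j-\sqrt{j_0}|\le\mu$. A global minimizer $\hat t$ of $j$ therefore satisfies $\sqrt{j_0(\hat t)}\le\sqrt{j_0(t_0)}+2\mu$. Since $j_0(t_0)\le T^2$, this implies $2(\hat t-t_0)^2\le4\mu T+4\mu^2$, and so $|\hat t-t_0|\le\sqrt T$.

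Choose an odd multiple $t^*$ of $\pi$ in $[t_0-\sqrt T-8,\,t_0-\sqrt T-1]$. For large $T$ it is positive, and

$$\tfrac12j'(t^*)=(1+\lambda)(t^*-t_0)+\mu(T-t^*)\ge-5(\sqrt T+8)+\mu T/2>0 .$$

The last claim follows from $j'(0)<0<j'(t^*)$. □

We call a parameter $\alpha$ *trapping* if, for exact data $y^\delta=y$, the functional $J_\alpha$ has a local minimizer that is not global, and the iterates (2.5) with $x_0=\bar x$ stay at a positive distance from the set of global minimizers, for every $C$ satisfying (2.6).

**Theorem 13** *Let $0<\mu\le1/3$.*

*(a) For every $s\ge2$ there are an operator $F$ of class $\mathcal C^s$ satisfying (2.1) and (6.2), and a solution with $v\in\mathcal R((A^*A)^\nu)$ for all $0<\nu<\nu_s$, such that every sufficiently small $\alpha$ is trapping.*

*(b) For every $\beta\ge1$ there are an operator $F$ of class $\mathcal G^\beta$ satisfying (2.1) and (6.2), and a solution with $v\in\mathcal R(\varphi_p(A^*A))$ for all $0<p<\beta$, such that there are arbitrarily small trapping parameters.*

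*Proof.* For positive numbers $k_n$, $n\ge1$, define

$$F(x)_n=2^{-n}k_n^{-1}f(k_nx_n). \tag{6.3}$$

Suppose that $2^{-n}k_n^{i-1}\to0$ for $1\le i\le m$. Then the derivatives of orders $1,\dots,m$ of the finite sections of $F$ converge uniformly on $X$. So $F$ is $m$ times continuously differentiable, with

$$\big(F^{(i)}(x)(h^1,\dots,h^i)\big)_n=2^{-n}k_n^{i-1}f^{(i)}(k_nx_n)\,h^1_n\cdots h^i_n .$$

For $m\ge2$ this gives (2.1) and (6.1). The operator $A$ is diagonal, with entries comparable to $2^{-n}$.

For (a), take $k_n=2^{n/(s-1)}/n$ and $x_n^\dagger=n/k_n$. Then $k_n\to\infty$ and $2^{-n}k_n^{s-1}=n^{1-s}$. For $\|x-z\|=t>0$,

$$\frac{\|F^{(m)}(x)-F^{(m)}(z)\|}{t^\gamma}\le\sup_n\,n^{1-s}\,\frac{\min\{2,k_nt\}}{(k_nt)^\gamma}.$$

The last fraction is at most $2$, and it tends to $0$ as $t\to0$ for each $n$. Hence the supremum tends to $0$, and $F$ is of class $\mathcal C^s$. For $\nu<\nu_s$ the source condition holds because

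$$\sum_n2^{4\nu n}|x_n^\dagger|^2=\sum_nn^4\,2^{4(\nu-\nu_s)n}<\infty .$$

For (b), take $k_n=n^\beta$. With $c=(\log2)/\beta$ we have $(cn)^i\le i!\exp(cn)$, that is, $2^{-n}k_n^i\le c^{-\beta i}(i!)^\beta$. So $F$ is of class $\mathcal G^\beta$. Put $x_n^\dagger=l/k_n$ if $n=2^l$, $l\ge1$, and $x_n^\dagger=0$ otherwise. The entries of $\varphi_p(A^*A)$ are comparable to $n^{-p}$, and $\sum_ll^22^{2l(p-\beta)}<\infty$ for $p<\beta$. This proves the source condition.

In both cases $J_\alpha$ is a sum of functions of the single coordinates. In the variable $t=k_nx_n$, the $n$-th summand is $4^{-n}k_n^{-2}j(t)$, where $j$ is as in Lemma 12 with

$$T=f(k_nx_n^\dagger),\qquad \lambda=4^n\alpha .$$

In (a), every sufficiently small $\alpha$ has an index $n$ with $\lambda\in[1,4]$ and $T=f(n)\ge T_0$. In (b), take $\alpha=4^{-n}$ with $n=2^l$ and $l$ large, so that $\lambda=1$ and $T=f(l)\ge T_0$. Fix such $\alpha$ and $n$.

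Every global minimizer of $J_\alpha$ has $k_nx_n\ge t^*+1$. Replacing this coordinate by the one corresponding to the local minimizer from Lemma 12 produces a local minimizer of $J_\alpha$ that is not global.

Now suppose that the current iterate has scaled $n$-th coordinate $t'\le t^*$, as is true for $x_0=0$. The corresponding coordinate of the next iterate minimizes

$$\tilde j(t)=j(t)+4^nC(t-t')^2-(f(t)-f(t'))^2 ,$$

which is convex by Lemma 9. By (2.6), $C\ge\|F'(0)\|^2\ge4^{-n}$. Since $f'(t^*)=1-\mu$ and $f'\le1+\mu$,

$$\tilde j'(t^*)\ge j'(t^*)+2\big(4^nC-(1-\mu^2)\big)(t^*-t')>0 .$$

So the new coordinate is again below $t^*$. By induction, all iterates have distance at least $1/k_n$ from every global minimizer. □

The operators (6.3) have the stated regularity at every point, so Theorem 10 applies to them whenever the solution satisfies the source condition in (H) or (G). On the other hand, since $k_n\to\infty$, the quotient $\|F''(x)(e_n,e_n)\|/\|F'(x)e_n\|$ is unbounded on every ball. They therefore satisfy neither the curvature condition of [2] nor a factorization $F'(z)=Q_{z,x}F'(x)$ with $\|Q_{z,x}-I\|\le K\|z-x\|$.

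Lemma 12 also explains the other two restrictions in Theorem 10. First, $\alpha$ has to be small. The scalar operator $F=f$ is analytic and every source condition holds, yet $J_1$ has several critical points when $y$ is large. Second, the noise exponent in case (H) cannot be lowered. Take the operator from (a) with $x^\dagger=0$ and $y^\delta=\delta e_n$, where $\alpha=4^{-n}$ and $\delta=\alpha^{1/2+\nu}$ with $0<\nu<\nu_s$. Then $T=2^nk_n\delta\to\infty$, and Lemma 12 again yields a local minimizer that is not global.

Finally, Lipschitz continuity of $F'$ and the cone condition alone do not permit large source elements. Thus the class $\mathcal C^2$ cannot be replaced by (2.1).

**Proposition 14** *Let $0<\mu\le1/3$. There is an operator satisfying (2.1) with $L=1$ and (6.2) that has the following property. For every $\varrho>1$ there is a solution with $v=A^*\omega$, $\|\omega\|=\varrho$, for which $J_\alpha$, with exact data, has more than one global minimizer whenever $0<\alpha<\varrho-1$.*

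*Proof.* Let the indices start at $0$, put $\tau_n=\mu4^{-n}$, and define

$$F(x)_0=x_0+\sum_{n\ge1}\tau_n^2\big(1-\cos(x_n/\tau_n)\big),\qquad F(x)_n=2^{-n}x_n\quad(n\ge1).$$

Then $F'(x)h-Dh=\big(\sum_{n\ge1}\tau_n\sin(x_n/\tau_n)h_n\big)e_0$. This gives (2.1) with $L=1$, and (6.1). For $x^\dagger=\omega=\varrho e_0$ we have $A=D$ and $v=A^*\omega$.

The functional $J_\alpha$ is invariant under a change of sign of any coordinate with $n\ge1$. A unique global minimizer would thus be a multiple of $e_0$, and hence equal to $x^*=\varrho e_0/(1+\alpha)$. However,

$$\frac12\frac{d^2}{dt^2}J_\alpha(x^*+te_n)\Big|_{t=0}=4^{-n}+\alpha-\frac{\alpha\varrho}{1+\alpha},$$

which is negative for large $n$. □
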